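# SPIRE: Variance reduction that learns the heterogeneity spectrum, with application to federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonconvex finite sums with Hessian heterogeneity $\zeta$, the best known gradient complexity is $O(n+(L+\zeta\sqrt n)\Delta/\varepsilon^2)$, attained by SILVER (Oko et al., 2024). We replace $\zeta\sqrt n$ by $\max_k\sqrt k\,\zeta_k$, where $\zeta_k\le\zeta$ is the heterogeneity left by the best $k$-dimensional linear model of the components. This needs no additional assumption and can remove the factor $\sqrt n$ entirely. Our method, SPIRE (SPectrum-adaptIve variance REduction), learns the models while it optimizes, using polylogarithmically many gradients per step. A variant that also reads function values is minimax optimal, up to powers of $\log n$, for every spectrum $(\zeta_k)$ and every nontrivial accuracy. The matching lower bound covers all randomized algorithms and includes the cost of learning. We also treat second-order stationarity, the Polyak–Łojasiewicz (PL) condition and federated learning.

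## 1. INTRODUCTION

### 1.1. Finite-sum Optimization under Heterogeneity

We seek an $\varepsilon$-stationary point, $\|\nabla f(x)\|\le\varepsilon$, of

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,\tag{1}$$

where the components are smooth and may be nonconvex. Let $L$ be the averaged smoothness and $\Delta$ the initial gap, and write $E=\Delta/\varepsilon^2$.

SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use $O(n+\sqrt nLE)$ gradients. Theorem 1 of Oko et al. (2024) shows that SILVER uses

$$O\big(n+(L+\zeta\sqrt n)E\big)\tag{2}$$

when the component Hessians lie within $\zeta$ of their mean in mean square. Tyurin et al. (2022) analyze PAGE under a similar condition. No better bound in terms of $\zeta$ is possible (Oko et al., 2024; Peng et al., 2026).

However, $\zeta$ measures only how well one common function predicts all components. If the components are mixtures of ten very different functions, then $\zeta$ is comparable to $L$, although the problem has only ten degrees of freedom. An algorithm does not know the mixing weights. Moreover, a relation among the components that holds in one region may fail in the next. We therefore ask:

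*Can an algorithm discover linear structure among the components while it optimizes, and what is the optimal complexity of doing so?*

### 1.2. Federated Learning with Structured Clients

In federated learning (FL), client distributions are often modeled as mixtures of a few unknown sources (Marfoq et al., 2021). Label skew is a common instance. With $P$ clients, FL-SILVER communicates $O(P+\zeta\sqrt PE)$ gradients regardless of the number of sources. One would like the leading term to depend on that number instead of $P$.

### 1.3. Our Contributions

We introduce the heterogeneity spectrum $\zeta\ge\zeta_1\ge\dots\ge\zeta_n=0$ and put $\Gamma_*=\max_k\sqrt k\,\zeta_k\le\zeta\sqrt n$.

(i) SPIRE replaces $\zeta\sqrt n$ in (2) by $\Gamma_*$, at an additive cost of at most $\tilde O(n^2)$. Its bound never exceeds (2) by more than powers of $\log n$. It uses only gradients and needs no information about the structure (Theorem 1).

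(ii) With function values, we determine the minimax complexity for every spectrum (Theorem 2 and Proposition 1). Function values can give a polynomial advantage (Proposition 2).

(iii) The same estimator improves the second-order and PL bounds of SILVER (Theorems 3 and 4). With exact local gradients, it also improves the first-order bound of FL-SILVER (Theorem 5).

**Table 1.** Queries needed to find an $\varepsilon$-stationary point, omitting constants and powers of $\log n$.

| Result | General spectrum | $\zeta_k=L/\sqrt k$ for $k<n$ |
|---|---|---|
| SPIDER, PAGE | $n+\sqrt nLE$ | $n+\sqrt nLE$ |
| SILVER | $n+(L+\zeta\sqrt n)E$ | $n+\sqrt nLE$ |
| Theorem 1 (gradients) | at most the smaller of (2) and $n^2+(L+\Gamma_*)E$ | $n+LE+(nLE)^{2/3}$ |
| Theorem 2 (with values) | $(L+\Gamma_*)E+\min_k\{nk+\sqrt n\zeta_kE\}$ | $n+LE+(nLE)^{2/3}$ |
| Lower bound (Proposition 1) | same as Theorem 2 | same as Theorem 2 |

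Appendix A discusses related work and the origins of our tools.

## 2. PRELIMINARIES

Let $n\ge2$, $J=\lceil\log_2n\rceil$ and $N=2^J$. Except in Theorem 3 and its proof, $\tilde O$ hides only powers of $J$. For $Z\in\mathbb R^{n\times d}$, put $|Z|=\|Z\|_F/\sqrt n$. The orthogonal projections onto a subspace $V\subseteq\mathbb R^n$ and onto its complement are $\Pi_V$ and $\Pi_V^\perp$. Let $D(x,y)\in\mathbb R^{n\times d}$ have rows $\nabla f_i(x)-\nabla f_i(y)$.

The main results use two assumptions, both of which are also used for (2).

**Assumption 1.** $|D(x,y)|\le L\|x-y\|$ *for all* $x,y$.

**Assumption 2.** $f(x^0)-f^*\le\Delta$, *where* $f^*=\inf f$.

**Definition 1** (Heterogeneity spectrum). *For* $1\le k\le n$,

$$\zeta_k=\min_{\mathbf 1\in V,\ \dim V\le k}\ \sup_{x\ne y}\frac{|\Pi_V^\perp D(x,y)|}{\|x-y\|},\qquad \Gamma_*=\max_k\sqrt k\,\zeta_k .$$

These are Kolmogorov-type widths. The minimum exists by compactness.

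**Remark 1.** Always $\zeta_1\le L$. Oko et al. assume $\frac1n\sum_i\|\nabla^2f_i(x)-\nabla^2f(x)\|^2\le\zeta^2$. Integrating along segments and applying Jensen's inequality then gives $\zeta_1\le\zeta$. The spectrum decays in several common situations.

- *Mixtures.* If each $f_i$ is a convex combination of $k$ fixed smooth functions, the $k$ coefficient vectors span a subspace witnessing $\zeta_k=0$. Hence $\Gamma_*\le\sqrt k\,\zeta$.
- *Clusters.* If there are $k$ groups with heterogeneity $\zeta'$ inside each, the group indicators give $\zeta_k\le\zeta'$.
- *Low-dimensional data.* Let $f_i(x)=h(x;w_i)$, with $\nabla_x^2h$ Lipschitz in $w$. If for every $k$ the data can be covered by $k$ balls of radius $O(k^{-1/q})$, then $\zeta_k=O(k^{-1/q})$. Hence $\Gamma_*=O(1+n^{1/2-1/q})$.

The cost of learning is measured by the nonincreasing functions

$$A(\Gamma)=\#\{k:\sqrt n\zeta_k>\Gamma\},\qquad B(\Gamma)=\sum_{k:\ \sqrt n\zeta_k>\Gamma}\frac{\sqrt n\zeta_k}{\Gamma}.$$

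Both vanish for $\Gamma\ge\sqrt n\zeta_1$. For $\Gamma\ge\Gamma_*$, we have $B(\Gamma)\le\sum_k\sqrt{n/k}\le2n$.

The next two assumptions are used only in Theorems 3 and 4, respectively.

**Assumption 3.** *Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\zeta$ for all $i,x$.*

**Assumption 4.** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ *for all* $x$.

## 3. FINITE-SUM OPTIMIZATION WITH SPIRE

### 3.1. Algorithm Description

SILVER predicts every unseen row of $D(x,y)$ by the average of the sampled rows. This is a fit in the fixed subspace $\mathrm{span}(\mathbf 1)$. SPIRE fits in learned subspaces, and uses larger ones over longer distances.

Fix $\Gamma>0$. For each level $j=0,\dots,J-1$, set $\theta_j=2^{-j/2}\Gamma$.

**Learning the Subspaces.** We store positive semidefinite $n\times n$ matrices $\Sigma_j$, initially zero. Let $S_j$ be the span of the eigenvectors of $\Sigma_j$ with eigenvalue at least $1$. Define

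$$U_j=\mathrm{span}(\mathbf 1)+S_0+\dots+S_j,\qquad r_j(x,y)=\frac{|\Pi_{U_j}^\perp D(x,y)|}{\|x-y\|},$$

with $r_j(x,x)=0$.

The routine $\mathrm{LEARN}(x,y)$ does nothing if $x=y$. Otherwise it reads all of $D(x,y)$ and forms $Z=\Pi_{\mathrm{span}(\mathbf 1)}^\perp D(x,y)/\|x-y\|$. For every $j$ with $|\Pi_{S_j}^\perp Z|>4\theta_j$, it makes the *update*

$$\Sigma_j\leftarrow\Sigma_j+\frac{ZZ^\top}{n\theta_j^2}.$$

In particular, if $r_j(x,y)>4\theta_i$ for some $i\le j$, then $\Sigma_i$ is updated.

**Estimating a Difference.** Write $D=D(x,y)$, $u=\dim U_j$ and $\pi_i=\|\Pi_{U_j}\mathbf e_i\|^2/u>0$. The routine $\mathrm{DIFF}_j(x,y)$ draws all its indices independently and proceeds as follows.

1. Set every row of $Y$ equal to one uniformly sampled row of $D$.
2. Repeat $j$ times: draw a multiset $\mathcal I$ of $2u$ indices from $\pi$, and set
$$Y\leftarrow Y+\frac1{2u}\sum_{i\in\mathcal I}\pi_i^{-1}\Pi_{U_j}\mathbf e_i\mathbf e_i^\top(D-Y).$$
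3. Return the mean row of $Y$ plus the average of $2^j$ uniformly sampled rows of $D-Y$.

It reads at most $1+2uj+2^j$ rows of $D$, and their indices do not depend on the answers.

**Combining the Levels.** A *block* of level $j$ is a time interval $[s,s+2^j]$ with $2^j\mid s$. An *epoch* is an interval $[aN,(a+1)N]$. Put $t_0=t$ and $t_j=2^j\max\{\lfloor t/2^j\rfloor-1,0\}$ for $1\le j\le J$. The estimator is

$$g^t=\nabla f(x^{t_J})+\sum_{j=0}^{J-1}\ \sum_{\substack{I\subseteq[t_{j+1},t_j]\\ I\text{ of level }j}}\hat d_I,\tag{3}$$

where $\hat d_I$ estimates the change of $\nabla f$ across block $I$.

**Algorithm 1** SPIRE$(x^0,\Gamma,\eta,T)$, where $N\mid T$

Compute $\nabla f(x^0)$. For $t=0,\dots,T-1$:

1. Set $x^{t+1}=x^t-\eta g^t/\|g^t\|$, with no move if $g^t=0$.
2. For each block $I=[s,t+1]$, say of level $j$, launch $\hat d_I=\mathrm{DIFF}_j(x^{t+1},x^s)$ with the current $U_j$. Execute it at once if $j=0$. Otherwise spread its queries evenly over the next $2^j$ steps.
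3. Make the queries scheduled for this step.
4. If an epoch has just ended:
   - Pass the endpoints of the previous epoch's audits to LEARN.
   - From the epoch just ended, draw one uniform block of each level. These blocks are its *audits*.
   - Schedule all component gradients at their endpoints and at $x^{t+1}$, evenly over the next $N$ steps.

Finally, complete the last audits and pass them to LEARN, using $N$ steps without moving.

Every term of (3) is ready when needed, because for $j\ge1$ either $t_j=0$ or $t_j\le t-2^j$.

### 3.2. Convergence Guarantees

**First-order Optimality**

**Theorem 1.** *Under Assumptions 1 and 2, let $\Gamma\ge L\vee\Gamma_*$ and $\eta=\varepsilon/(400J\Gamma)$. Let $T$ be any multiple of $N$ with $T\ge450NB(\Gamma)+4000J\Gamma E$. After initialization, Algorithm 1 makes $O(J^3)$ gradient queries per step, and*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|\le\frac\varepsilon3 .$$

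*Moreover, an algorithm given only $L$ and $\varepsilon$ as parameters outputs an $\varepsilon$-stationary point, with probability at least $2/3$, within*

$$\tilde O\Big(n+\min_{\Gamma\ge L\vee\Gamma_*}\{nB(\Gamma)+\Gamma E\}\Big)\tag{4}$$

*gradient queries.*

The choice $\Gamma=L\vee\zeta\sqrt n$ recovers (2) up to logarithms. Alternating queries with SILVER avoids even that loss. The choice $\Gamma=L\vee\Gamma_*$ gives $\tilde O(n^2+(L+\Gamma_*)E)$.

For any $k$, we have $\Gamma_*\le\sqrt k\zeta_1\vee\sqrt n\zeta_k$. Also $B(\Gamma)\le(k-1)\sqrt n\zeta_1/\Gamma$ once $\Gamma\ge\sqrt n\zeta_k$. Balancing the two terms shows that (4) is at most

$$\tilde O\Big(n+(L+\sqrt k\zeta_1+\sqrt n\zeta_k)E+n^{3/4}\sqrt{(k-1)\zeta_1E}\Big).\tag{5}$$

Theorem 1 follows from a tracking bound that holds along any adaptive path. Write $e_t=\|g^t-\nabla f(x^t)\|$.

**Lemma 1.** *Let $\Gamma\ge\Gamma_*$. Replace step 1 of Algorithm 1 by any nonanticipating rule with $\|x^{t+1}-x^t\|\le\eta$. Then*

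$$\sum_{t<T}\mathbb E e_t\le30J\Gamma\eta\,(T+N\,\mathbb EX)$$

*for a random variable $X$ with $0\le X\le150B(\Gamma)$. If the algorithm is restarted with the matrices $\Sigma_j$ retained, the bound holds conditionally for each run, and the sum of $X$ over all runs is at most $150B(\Gamma)$.*

**The Optimal Rate with Function Values.** Suppose now that a query returns $(f_i(x),\nabla f_i(x))$. A failed step can then be located by bisection and undone.

**Algorithm 2** SPIRE-V$(x^0,\Gamma,\varepsilon)$

Set $\eta=\varepsilon/(400J\Gamma)$ and repeat:

1. Compute $f(x^0)$ and $\nabla f(x^0)$. Take $N$ normalized steps with $g^t=\nabla f(x^0)+\sum_I\hat d_I$. The sum runs over the *blocks of $t$*, the at most $J$ blocks into which the binary expansion of $t$ splits $[0,t]$. Each $\hat d_I$ is computed once, as the robust median (Appendix B) of $16J+1$ calls to DIFF at the level of $I$.
2. If $f(x^N)\le f(x^0)-N\eta\varepsilon/4$, set $x^0\leftarrow x^N$.
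3. Otherwise, find by bisection a time $t$ with $f(x^{t+1})>f(x^t)-\eta\varepsilon/4$. Output $x^t$ if $\|\nabla f(x^t)\|\le\varepsilon$. If not, pass the blocks of $t$ to LEARN and keep $x^0$.

For a sequence $z=(z_1,\dots,z_n)$, define

$$\mathcal Q(z)=\Big(L+\max_k\sqrt k\,z_k\Big)E+\min_k\big\{nk+\sqrt n\,z_kE\big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, an algorithm given only $L$ and $\varepsilon$ as parameters outputs an $\varepsilon$-stationary point after $\tilde O(\mathcal Q(\zeta_1,\dots,\zeta_n))$ value-and-gradient queries in expectation.*

**Lower Bound for Every Spectrum**

**Proposition 1.** *Let $L\ge z_1\ge\dots\ge z_n=0$ and $LE\ge2$. Consider all problems, in all dimensions, that satisfy Assumptions 1 and 2 and have $\zeta_k\le z_k$ for every $k$. A randomized algorithm that outputs an $\varepsilon$-stationary point with probability at least $2/3$ on each of them needs $\Omega(\mathcal Q(z))$ value-and-gradient queries.*

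Thus one algorithm is nearly optimal for all these classes at once. In particular, learning costs about one pass over the data per dimension learned.

**Proposition 2.** *In the same setting, an algorithm that sees only gradients also needs $\Omega(n^{3/4}\sqrt{z_1E})$ queries.*

For example, let $z_1=L$, $z_2=0$ and $LE=n$. The complexity is then $\tilde\Theta(n)$ with values and $\tilde\Theta(n^{5/4})$ without them, whereas (2) gives $n^{3/2}$.

The gradient-only bound (4) is therefore nearly optimal in each of the following cases:

- at high accuracy, $(L+\Gamma_*)E\ge n^2$;
- when $z_k=0$ for a constant $k$, by (5);
- when $z_k=z_1k^{-\alpha}$ for $k<n$, with fixed $\alpha\in[0,1)$, because then $B(\sqrt nz_1k^{-\alpha})\le k/(1-\alpha)$.

**Second-order Optimality.** An $(\varepsilon,\delta)$-SOSP is an $\varepsilon$-stationary point with $\nabla^2f(x)\succeq-\delta I$.

**Theorem 3.** *Under Assumptions 2 and 3, suppose $\delta\le L$ and $\Delta\ge\delta^3/\rho^2$. Put $b=\min\{n,1+\zeta^2/\delta^2\}$, and let $\Gamma\ge L\vee\Gamma_*\vee(b\delta+b^{3/4}\sqrt{L\delta})$. SPIRE with negative-curvature steps outputs an $(\varepsilon,\delta)$-SOSP with probability at least $2/3$, using*

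$$\tilde O\Big(n+nB(\Gamma)+\Gamma\Delta\Big(\frac1{\varepsilon^2}+\frac{\rho^2}{\delta^4}\Big)\Big)$$

*gradients. Here $\tilde O$ also hides logarithms of $d$ and the other parameters.*

Theorem 2 of Oko et al. has $L(\sqrt n+\zeta^2/\delta^2)$ in place of $\Gamma$. Since one may assume $\zeta\le2L$, some $\Gamma=O(L\sqrt n)$ with $B(\Gamma)=0$ is always admissible. We do not claim optimality here. For very small $\delta$, accelerated methods can be faster (Zhou, 2026).

**Exponential Convergence under the PL Condition**

**Theorem 4.** *Under Assumptions 1, 2 and 4, let $\Gamma\ge L\vee\Gamma_*$ and $\varepsilon\le\Delta/4$. Restarted SPIRE outputs a point with $f(x)-f^*\le\varepsilon$ using*

$$\tilde O\Big(nB(\Gamma)+\Big(n+\frac\Gamma\mu\Big)\log\frac\Delta\varepsilon\Big)$$

*gradients in expectation.*

The learning cost is paid only once. SILVER's bound corresponds to $\Gamma=L\vee\zeta\sqrt n$.

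## 4. APPLICATION TO FEDERATED LEARNING

Let the components be $n=P$ clients that compute exact local gradients. A round contacts at most $p\le P$ clients and permits $K$ local steps. Let $b$ be the largest power of two not exceeding $p$.

**Algorithm 3** FL-SPIRE

The server maintains the estimator (3). For $t=0,b,\dots,T-b$:

1. Draw $s$ uniformly from $\{t-b+1,\dots,t\}$, or take $s=0$ if $t=0$.
2. Starting from $y^0=x^t$, client 1 takes $K$ normalized steps of length $b\eta/K$. At $y^k$ it uses the estimate $g^s+\nabla f_1(y^k)-\nabla f_1(x^s)$.
3. Place $x^{t+1},\dots,x^{t+b}=y^K$ at equal spacing on the segment from $x^t$ to $y^K$. Carry out steps 2–4 of Algorithm 1 for these $b$ times.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that $\nabla f_1-\nabla f$ is $\zeta$-Lipschitz. Let $\Gamma\ge\Gamma_*\vee p(\zeta+L/K)$, and take $\eta$ and the smallest $T$ from Theorem 1. A uniformly chosen local iterate $y^k$, $k<K$, satisfies $\mathbb E\|\nabla f(y^k)\|\le\varepsilon$. The number of rounds is*

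$$\tilde O\big((P+PB(\Gamma)+\Gamma E)/p\big).$$

The leading term is $(L/K+\zeta+\Gamma_*/p)E$. FL-SILVER has $(L/K+\zeta)(1\vee\sqrt P/p)E$. For mixtures of $k$ unknown sources, with $K\ge L/\zeta$ and $p\le\sqrt k$, the leading communication cost falls from $\zeta\sqrt PE$ to $\zeta\sqrt kE$.

## 5. CONCLUSION

The heterogeneity spectrum determines the minimax value-and-gradient complexity of (1) up to powers of $\log n$, even when the structure is unknown.

Some limitations remain. With gradients alone, the last term of (5) exceeds Proposition 2 by a factor $\sqrt{k-1}$. SPIRE needs no large batch after initialization, but it does assemble full gradients at past iterates, so it is not single-loop in the strict sense of Oko et al. Its arithmetic cost is polynomial and larger than SILVER's, and we report no experiments. Theorem 5 does not cover noisy local gradients.

## References

- Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
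- Z. Allen-Zhu, Y. Yuan, K. Sridharan. Exploiting the structure: Stochastic gradient methods using raw clusters. NeurIPS, 2016.
- Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 2005.
- Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
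- T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NeurIPS, 2015.
- A. Jadbabaie, A. Makur, D. Shah. Federated optimization of smooth loss functions. *IEEE Trans. Inf. Theory*, 2023.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
- O. Marfoq et al. Federated multi-task learning under a mixture of distributions. NeurIPS, 2021.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- K. Oko, S. Akiyama, D. Wu, T. Murata, T. Suzuki. SILVER: Single-loop variance reduction and application to federated learning. ICML, 2024.
- M. Overmars, J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inf. Process. Lett.*, 1981.
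- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- I. Sokolov, L. Condat, P. Richtárik. SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275, 2022.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

# Appendix

## A. ADDITIONAL LITERATURE REVIEW

**Structure among Components.** Hofmann et al. (2015) and Allen-Zhu et al. (2016) exploit neighborhoods or clusters computed from the data in convex problems. Tyurin et al. (2022) analyze prescribed sampling schemes. Sokolov et al. (2026) treat nested sums whose grouping is given. Closest in spirit, Jadbabaie et al. (2023) exploit an approximate low rank induced by smoothness in the data, for strongly convex federated objectives. Our problems are nonconvex, and their structure is visible only through the oracle.

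**Borrowed Techniques.** DIFF is a finite, vector-valued form of Krieg's (2019) multilevel approximation followed by a control variate. The log-determinant potential comes from online learning and sampling (Cesa-Bianchi et al., 2005; Cohen et al., 2016). Nested and dyadic gradient estimators appear in Zhou et al. (2020) and Chen et al. (2026). Spreading work over later steps is the de-amortization of Overmars and van Leeuwen (1981).

Our hard instances adapt the rotated chain of Carmon et al. (2020), the probabilistic progress argument of Arjevani et al. (2023), and random ownership of links as in Zhou (2026). Bisection on function values and the hidden bump in Proposition 2 follow the one-dimensional ideas of Chewi et al. (2023).

## B. TOOLS

**Normalized Descent** (Cutkosky and Mehta, 2020). Assumption 1 makes $f$ $L$-smooth. If $x^+=x-\eta g/\|g\|$, then

$$f(x^+)\le f(x)-\eta\|\nabla f(x)\|+2\eta\|g-\nabla f(x)\|+L\eta^2/2.\tag{6}$$

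Indeed, $\langle\nabla f(x),g/\|g\|\rangle\ge\|\nabla f(x)\|-2\|g-\nabla f(x)\|$. Inequality (6) also holds when $g=0$ and $x^+=x$.

**Robust Median** (Nemirovski and Yudin, 1983). Among an odd number $R$ of independent estimates, select one whose median distance to all $R$ is smallest. Suppose that each is within $r$ of the target with probability at least $3/4$. By Hoeffding's inequality, a majority are within $r$ with probability at least $1-e^{-R/8}$. In that case the selected estimate is within $2r$ of a majority, and hence within $3r$ of the target.

**Negative-curvature Search** (finite-sum Neon2; Allen-Zhu and Li, 2018). Let $F$ be an average of $m$ functions with $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians, and let $0<\gamma\le L$. Neon2 uses $\tilde O(m+m^{3/4}\sqrt{L/\gamma})$ gradients. With probability at least $1-\nu$, it either returns a unit vector $v$ with $v^\top\nabla^2F(x)v\le-\gamma/2$, or correctly reports $\nabla^2F(x)\succeq-\gamma I$. Its dependence on $d$ and $1/\nu$ is polylogarithmic.

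## C. MISSING PROOFS FOR SPIRE

Throughout, $\Gamma\ge\Gamma_*$. Let $\kappa_j=\#\{k:\zeta_k>\theta_j\}$. Since $2^j<n$ and $\zeta_{2^j}\le\theta_j$,

$$\kappa_j<2^j,\qquad\kappa_j\le A(\Gamma),\qquad\zeta_{\kappa_j+1}\le\theta_j .$$

### C.1. The Estimator (Proof of Lemma 1)

We first show that learning stops and that the learned subspaces stay small.

**Lemma 2.** *For any sequence of calls to LEARN, $\Sigma_j$ is updated at most $4J\kappa_j$ times. At all times, $\dim U_j\le24J2^j$.*

*Proof.* Let $\Phi=\log\det(I+\Sigma_j)$. An update adds $C=ZZ^\top/(n\theta_j^2)$, where $\operatorname{tr}(\Pi_{S_j}^\perp C)>16$. Since $(I+\Sigma_j)^{-1}\succeq\frac12\Pi_{S_j}^\perp$, it increases $\Phi$ by at least

$$\log\big(1+\operatorname{tr}((I+\Sigma_j)^{-1}C)\big)>\log9>2.$$

Let $V$ attain $\zeta_{\kappa_j+1}$. Every added matrix satisfies

$$C\mathbf 1=0,\qquad \operatorname{tr}(\Pi_V^\perp C)\le1,\qquad \operatorname{tr}C\le\zeta_1^2/\theta_j^2\le n.$$

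Decompose $\mathbb R^n$ into $\mathrm{span}(\mathbf 1)$, $V\cap\mathbf 1^\perp$ and $V^\perp$. The middle space has dimension at most $\kappa_j$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. On the last block, use $\log\det(I+H)\le\operatorname{tr}H$. After $M$ updates we obtain

$$2M\le\Phi\le\kappa_j\log(1+Mn)+M.$$

Since $\log(1+x)\le\sqrt x$, this first gives $M\le n^3$. Substituting back gives $M\le\kappa_j\log(1+n^4)\le4J\kappa_j$ and $\Phi\le8J\kappa_j$. Thus $\dim S_j\le\Phi/\log2\le12J\kappa_j$. Summing over levels bounds $\dim U_j$. □

Consequently, $\mathrm{DIFF}_j$ costs $O(J^22^j)$ queries. Each level adds $O(J^2)$ queries per step to Algorithm 1, and step 4 adds $O(J)$. The total per step is $O(J^3)$.

**Lemma 3.** *The output $\hat d$ of $\mathrm{DIFF}_j(x,y)$ satisfies*

$$\mathbb E\|\hat d-(\nabla f(x)-\nabla f(y))\|^2\le2^{1-j}\big(r_j(x,y)^2+\theta_j^2\big)\|x-y\|^2.$$

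*Proof.* Let $Y_s$ be the matrix after $s$ repetitions, and put $a_s=\mathbb E|D-Y_s|^2$. Initially,

$$a_0=2|\Pi_{\mathrm{span}(\mathbf 1)}^\perp D|^2\le2\Gamma^2\|x-y\|^2.$$

The columns of $Y_s$ lie in $U_j$, so $\mathbb E[Y_{s+1}\mid Y_s]=\Pi_{U_j}D$. One sampled term has Frobenius second moment

$$\sum_i\pi_i^{-1}\|\Pi_{U_j}\mathbf e_i\|^2\,\|\mathbf e_i^\top(D-Y_s)\|^2=u\|D-Y_s\|_F^2 .$$

Averaging $2u$ terms and applying Pythagoras gives $a_{s+1}\le|\Pi_{U_j}^\perp D|^2+a_s/2$. Hence

$$a_j\le2\big(r_j(x,y)^2+\theta_j^2\big)\|x-y\|^2.$$

Given $Y_j$, the output is unbiased and has variance at most $2^{-j}|D-Y_j|^2$. □

For a block $I$ of level $j$, let $r_I$ be the residual $r_j$ of its endpoints when DIFF is launched. Let $\mathrm{err}_I$ be the norm of that call's error. The endpoints are within $2^j\eta$ of each other and the indices are fresh, so

$$\mathbb E[\mathrm{err}_I\mid\text{past}]\le\sqrt2\,2^{j/2}\eta\,(r_I+\theta_j).\tag{7}$$

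*Proof of Lemma 1.* The blocks in (3) tile $[t_J,t]$, so $e_t$ is at most the sum of their errors. Since $t_{j+1}>t-2^{j+2}$, a block of level $j$ is used at fewer than $4\cdot2^j$ times.

Let $r_{a,j}$ be $r_I$ for the level-$j$ audit of epoch $a$. The audit is drawn uniformly after the epoch ends. Therefore $\sum_I2^j\,\mathbb Er_I=N\,\mathbb Er_{a,j}$, where the sum runs over the level-$j$ blocks of that epoch. By (7),

$$\sum_{t<T}\mathbb Ee_t\le4\sqrt2\,N\eta\sum_{a<T/N}\sum_{j<J}2^{j/2}\,\mathbb E(r_{a,j}+\theta_j)\le20\sqrt2\,J\Gamma\eta\,(T+N\,\mathbb EX),$$

where

$$X=\frac1{5J\Gamma}\sum_{j<J}2^{j/2}\sum_a(r_{a,j}-4\theta_j)_+ .$$

It remains to bound $X$. In what follows, $a$ may range over the epochs of all runs.

Suppose $r_{a,j}>4\theta_i$ with $i\le j$. Then $\Sigma_i$ is updated at the end of epoch $a$ or of epoch $a+1$, counting the final idle steps as an epoch. Indeed, if $\Sigma_i$ is still unchanged when this audit reaches LEARN, the audit itself updates it. By Lemma 2, for fixed $i$ and $j$ this happens for at most $8J\kappa_i$ epochs.

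Always $r_{a,j}\le\zeta_1\le\theta_0$. If $r_{a,j}>4\theta_j$, the least $i$ with $r_{a,j}>4\theta_i$ therefore satisfies $1\le i\le j$ and $r_{a,j}\le4\sqrt2\,\theta_i$. Thus

$$\sum_a(r_{a,j}-4\theta_j)_+\le46J\sum_i\theta_i\kappa_i=46J\sum_k\sum_{i:\,\theta_i<\zeta_k}\theta_i\le184J\,\frac{\Gamma B(\Gamma)}{\sqrt n}.$$

The last step sums a geometric series and uses $\theta_i>\Gamma/\sqrt n$. Finally, $\sum_{j<J}2^{j/2}\le4\sqrt n$ gives $X\le150B(\Gamma)$. □

### C.2. First-order Optimality (Proof of Theorem 1)

If $\eta=\varepsilon/(400J\Gamma)$ and $T\ge4000J\Gamma E$, Lemma 1 gives

$$\frac\Delta{\eta T}+4\Gamma\eta+\frac2T\sum_{t<T}\mathbb Ee_t\le\varepsilon\Big(0.26+0.15\,\frac{N\,\mathbb EX}T\Big).\tag{8}$$

Summing (6) and using $L\le\Gamma$ bounds $\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|$ by the left side. When $T\ge450NB(\Gamma)$, the right side is at most $0.31\varepsilon$. This proves the first claim.

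The left endpoint of a level-zero audit is a uniform iterate of its epoch, and the audit computes its exact gradient. Apply Markov's inequality to the average gradient norm of these endpoints. With probability at least $2/3$, one of the first $T/N$ of them is $\varepsilon$-stationary.

For (4), run copies with $\Gamma=2^iL$, $0\le i\le J$, without a horizon and with queries taken in turn. Stop when an audit finds an $\varepsilon$-stationary point. Since $\Gamma_*\le\sqrt nL$ and $B(\sqrt nL)=0$, only $\Gamma\le\sqrt nL$ matters in (4). Rounding $\Gamma$ up to the grid loses at most a factor two. Running the copies loses a factor $J+1$. □

### C.3. Using Function Values (Proof of Theorem 2)

Fix $\Gamma\ge L\vee\Gamma_*$. If the average decrease per step on an interval is below $\eta\varepsilon/4$, the same holds on one of its halves. Bisection therefore takes $J$ evaluations of $f$. By Lemma 2, one repetition of Algorithm 2 costs $O(J^4n)$ queries.

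If a level-$j$ block has $r_I\le4\theta_j$, then (7) bounds the expected error of one call by $8\Gamma\eta$. By Markov's inequality and Appendix B, its robust median has error at most $96\Gamma\eta$, except with probability $e^{-2J}\le1/(2N)$.

Call a repetition *good* if none of these exceptions occurs. It computes fewer than $N$ block estimates. Given the past, it is therefore good with probability at least $1/2$.

Suppose that a good repetition reaches step 3 and produces no output. If every block of $t$ had $r_I\le4\theta_j$ at its level $j$, then $e_t\le96J\Gamma\eta\le\varepsilon/4$. Since $\|\nabla f(x^t)\|>\varepsilon$, (6) would give a decrease of at least $\eta\varepsilon/4$. This contradicts the choice of $t$. Hence LEARN makes an update.

Every good repetition thus produces an output, moves $x^0$, or makes an update. There are at most $4\Delta/(N\eta\varepsilon)$ moves and $4J^2A(\Gamma)$ updates. The expected cost is therefore $\tilde O(n+nA(\Gamma)+\Gamma E)$.

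For $\Gamma=L\vee\Gamma_*\vee\sqrt n\zeta_k$, we have $A(\Gamma)\le k-1$. Running the grid from Appendix C.2 achieves the resulting bound for the best $k$. □

### C.4. Second-order Optimality (Proof of Theorem 3)

Use the parameters of Theorem 1 for the accuracy $\varepsilon'=\min\{\varepsilon,\delta^2/(400\rho)\}$. Choose a power of two $w$ with $h=w\eta\in[\delta/(8\rho),\delta/(4\rho)]$. Then $w\ge\Gamma/\delta$. Round $T$ up to a multiple of $w$ and $N$. Since $w\le\Delta/(\eta\varepsilon')$, this does not change its order.

Divide time into windows of $w$ steps. At the start of each window, sample $\tilde O(b)$ components, or take all $n$ if that is fewer. By the matrix Hoeffding inequality (Tropp, 2012), their mean Hessian at the current point is within $\delta/16$ of $\nabla^2f$ with high probability. Run Neon2 on this sample with $\gamma=3\delta/8$.

Except with probability $\nu$, the search either certifies $\nabla^2f\succeq-\frac\delta2I$ or returns a unit vector $v$ with $v^\top\nabla^2f\,v\le-\delta/8$. It costs $\tilde O(\Gamma/\delta)=\tilde O(w)$ queries.

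If a vector is returned, walk along $v$ or $-v$ for the whole window, with a uniformly random sign. For a correct search, Taylor's theorem gives an expected decrease of at least

$$\frac{\delta h^2}{16}-\frac{\rho h^3}6\ge\frac{\delta h^2}{48}\ge h\varepsilon'.$$

For an incorrect search, the expected increase is at most $Lh^2/2$.

If no vector is returned, take normalized gradient steps. When the search is correct, $\nabla^2f\succeq-\delta I$ throughout the window.

Let $q$ be the probability that a uniform iterate lies in a curvature window or has gradient norm above $\varepsilon'$. Summing the decreases and using (6) and (8) gives

$$q\varepsilon'\le0.31\varepsilon'+\nu(\varepsilon'+Lh).$$

Take $\nu=0.02/(2+Lh/\varepsilon')$. A uniform iterate then fails to be an SOSP with probability at most $q+\nu\le0.33$. □

### C.5. The PL Condition (Proof of Theorem 4)

Use $S=\lceil\log_4(\Delta/\varepsilon)\rceil$ stages, with accuracies $\varepsilon_s=2^{-s}\sqrt{2\mu\Delta}$ for $1\le s\le S$. Let $T$ be the least multiple of $N$ that is at least $8000J\Gamma/\mu$.

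In stage $s$, repeat $T$-step runs of Algorithm 1 with $\eta=\varepsilon_s/(400J\Gamma)$, always from the stage's starting point. The stage ends when a run's audits find an $\varepsilon_s$-stationary point, and the next stage starts there. The matrices $\Sigma_j$ are never reset.

By Assumption 4, stage $s$ starts with gap at most $2\varepsilon_s^2/\mu$, and the final gap is at most $\varepsilon$. Hence (8) applies to every run. Given the past, a run succeeds with probability at least $0.74-0.15N\,\mathbb E[X\mid\text{past}]/T$.

There are at most $S$ successes, and the values of $X$ sum to at most $150B(\Gamma)$. Summing over the first $m$ runs and letting $m\to\infty$ gives

$$0.74\,\mathbb E[\text{number of runs}]\le S+23NB(\Gamma)/T.$$

Each run costs $O(J^3T)$ queries, which proves the bound. □

## D. MISSING PROOF FOR FL-SPIRE

*Proof of Theorem 5.* The server's steps have length at most $\eta$, so Lemma 1 applies. Since $\|y^k-x^s\|\le2b\eta$, the local estimate has error at most $e_s+2\zeta b\eta$. Summing (6) over the local steps gives

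$$f(x^{t+b})\le f(x^t)-\frac{b\eta}K\sum_{k<K}\|\nabla f(y^k)\|+2b\eta e_s+b^2\eta^2\Big(4\zeta+\frac L{2K}\Big).$$

The last term is at most $4b\Gamma\eta^2$. Because $s$ is uniform and $e_0=0$, the terms $b\,\mathbb Ee_s$ sum to at most $\sum_{t<T}\mathbb Ee_t$. The average expected gradient norm is therefore bounded by (8), and so by $0.31\varepsilon$.

Since $b\mid N$, the subspaces change only between groups of $b$ steps. All $O(bJ^3)$ queries of a group are thus determined once $y^K$ is known. They fit into $O(J^3)$ rounds. There are $T/b$ groups, and initialization takes $\lceil P/p\rceil$ rounds. □

## E. LOWER BOUND

We use random instances with $x^0=0$. By fixing the algorithm's seed, it suffices to treat deterministic algorithms.

### E.1. A Chain with Random Owners

**Lemma 4.** *There is a universal $c>0$ with the following property. Let $1\le m\le n$, $z>0$ and $1\le T\le czE/\sqrt m$. There is a random instance with averaged smoothness at most $z$, gap at most $\Delta$ and $\zeta_{\min\{m,T+1\}}=0$. On it, every algorithm making at most $mT/16$ value-and-gradient queries succeeds with probability less than $2/3$.*

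*Proof.* **Construction.** Partition $[n]$ into groups $G_1,\dots,G_m$, each of size at least $n/(2m)$. Draw independent uniform owners $o_1,\dots,o_T\in[m]$. Independently, draw a uniform orthonormal frame $U=(u_1,\dots,u_T)$ in $\mathbb R^d$.

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$. The function $\psi$ is nondecreasing, vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The function $\chi$ equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. With $y_0=1$, define the links and their group sums by

$$h_t(y)=-\psi(y_{t-1})(2+\arctan y_t),\qquad F_a=\sum_{t:\,o_t=a}h_t .$$

Let $R=C_1\sqrt T$ for a large constant $C_1$. For $i\in G_a$, set

$$f_i(x)=\frac{\|x\|^2}8+\frac n{|G_a|}\,\chi\Big(\frac{\|x\|}R\Big)F_a(U^\top x).$$

**Parameters.** Since $-4\le h_t\le0$, the gap is at most $4T$. The columns of $D(x,y)$ lie in the span of $\mathbf 1$ and the indicators of the groups that own a link. This span has dimension at most $\min\{m,T+1\}$.

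Each link has bounded first and second derivatives, and each coordinate occurs in at most two links. If group $a$ owns $T_a$ links, it follows that

$$|F_a|\le4T_a,\qquad\|\nabla F_a\|=O(\sqrt{T_a}),\qquad\sum_a\|\nabla^2F_a\,v\|^2=O(\|v\|^2).$$

The product rule now gives

$$\frac1n\sum_i\|\nabla^2f_i(x)v\|^2=O(m)\Big(1+\sum_a\Big(\frac{T_a}{R^2}+\frac{T_a^2}{R^4}\Big)\Big)\|v\|^2\le C_0^2m\|v\|^2$$

for a constant $C_0$. The averaged smoothness is therefore at most $C_0\sqrt m$.

**Large Gradients.** If $\|x\|\ge R$, then $\|\nabla f(x)\|\ge R/4-O(\sqrt T+T/R)\ge1/4$, provided $C_1$ is large.

Now suppose $\|x\|<R$ and $y_T<1$, where $y=U^\top x$. Take the first $t$ with $y_t<1$. Then $\psi(y_{t-1})=1$, and the next link contributes a nonpositive derivative. Hence

$$\langle u_t,\nabla f(x)\rangle\le\frac{y_t}4-\frac1{1+y_t^2}\le-\frac14 .$$

**Slow Progress.** Consider a simulated oracle with a counter $p$, initially $1$. On query $(i,x)$, it increases $p$ by one if $p\le T$ and $i\in G_{o_p}$. It then answers using only the links $t<p$.

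Let $\mathcal G$ be the following event. For every query or output $x$ with $\|x\|\le2R$, we have $|\langle u_t,x\rangle|<1/2$ for all $t\ge p$, where $p$ is the counter when $x$ is chosen.

On $\mathcal G$, the simulated answers are the true ones. Indeed, the links beyond $p$ vanish near $x$, and link $p$ occurs only in its owner's components. When $\|x\|>2R$, all links are cut off.

The simulated history up to a query depends only on the owners and on $u_1,\dots,u_{p-1}$. Given these, each remaining $u_t$ is uniform on the unit sphere of their orthogonal complement. For $q$ queries, Chebyshev's inequality gives

$$\mathbb P(\mathcal G^c)\le\frac{16R^2T(q+1)}{d-T}.$$

We choose $d$ large enough that this is at most $1/20$.

While the counter equals $p$, the queries made until the first hit do not depend on $o_p$. The counter therefore advances in fewer than $m/2$ queries with probability at most $1/2$. Reaching $T+1$ within $mT/16$ queries requires at least $7T/8$ such short waits. By Markov's inequality, this has probability at most $4/7$.

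If $\mathcal G$ holds and the final counter is at most $T$, the output has gradient norm at least $1/4$. The probability of a smaller gradient is thus at most $4/7+1/20<2/3$.

**Scaling.** Replace $f_i(x)$ by $\lambda s^2f_i(x/s)$, with $\lambda=z/(C_0\sqrt m)$ and $s=8\varepsilon/\lambda$. The smoothness becomes at most $z$, and the gradient threshold becomes $2\varepsilon$. The gap is at most $256T\varepsilon^2/\lambda$, which is at most $\Delta$ for $c=1/(256C_0)$. □

### E.2. Proof of Proposition 1

First take

$$f_i(x)=\frac L2x^2-2\sigma\varepsilon n\,\mathbb 1[i=i_*]\,x,$$

with $i_*\in[n]$ and $\sigma\in\{\pm1\}$ uniform. The spectrum vanishes, and the gap is $2\varepsilon^2/L\le\Delta$. The two signs have disjoint sets of $\varepsilon$-stationary points. With at most $n/4$ queries, the success probability is at most $1/4+3/8<2/3$. This proves $\Omega(n)$.

Next, an instance with smoothness at most $z_k$ and $\zeta_{k+1}=0$ belongs to the class, because $\zeta_i\le z_k\le z_i$ for $i\le k$. For each $k<n$, apply Lemma 4 with the following parameters.

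| $m$ | $z$ | $T$ | Resulting lower bound |
|---|---|---|---|
| $1$ | $L$ | $\lfloor cLE\rfloor$ | $\Omega(LE)$ |
| $k+1$ | $z_k$ | $\lfloor cz_kE/\sqrt{k+1}\rfloor$ | $\Omega(\sqrt k\,z_kE)$ |
| $n$ | $z_k$ | $\min\{k,\lfloor cz_kE/\sqrt n\rfloor\}$ | $\Omega(\min\{nk,\sqrt nz_kE\})$ |

The instance in the first row has zero spectrum. Whenever $T=0$, the listed bound is $O(n)$ and is already proved.

Finally, let $k$ be the least index with $\sqrt nz_kE\le nk$. It exists because $z_n=0$. The minimum in $\mathcal Q(z)$ is at most $2nk$. If $k=1$, the bound $\Omega(n)$ covers it. Otherwise, the last row applied with $k-1$ gives $\Omega(n(k-1))=\Omega(nk)$. The largest of these lower bounds is $\Omega(\mathcal Q(z))$. □

### E.3. Proof of Proposition 2

Put $\lambda=z_1/\sqrt n$, so that the claim reads $\Omega(n\sqrt{\lambda E})$. By the bound $\Omega(n)$, we may assume $\lambda E\ge256$.

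Let $h'$ be periodic with period $\Delta/(2\varepsilon)$. In each period it consists of one nonnegative tent, with slopes $\pm\lambda$ and half-width $\sqrt{\Delta/\lambda}$, and it is zero elsewhere. Each tent has area $\Delta$. The tents cover a fraction $q=4/\sqrt{\lambda E}\le1/4$ of the line.

With a uniform index $i_*$ and a shift $\tau$ uniform over one period, define

$$f_i(x)=-2\varepsilon x+n\,\mathbb 1[i=i_*]\,h(x-\tau).$$

The average $f$ is periodic and satisfies $f'\ge-2\varepsilon$, so its gap is at most $\Delta$. The averaged smoothness is $\sqrt n\lambda=z_1$, and $\zeta_2=0$. The instance therefore belongs to the class. Every $\varepsilon$-stationary point lies under a shifted tent.

Follow the run in which every answer is $-2\varepsilon$. Each of its queries receives a different true answer with probability $q/n$. Its output lies under a shifted tent with probability $q$. With at most $n/(4q)=n\sqrt{\lambda E}/16$ queries, the success probability is thus at most $1/2$. □
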